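# Writing from Both Ends with the Belief State Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

The Belief State Transformer has a forward and a backward encoder, but it generates one token at a time. We ask whether it can write from both ends at once without changing the distribution of its output. For every distribution over sequences of length $T$ with entropy at most $H$, an ideal model can produce an exact sample in $T/2+4\sqrt H+1$ expected rounds, stepping each encoder at most once per round. No draft model or mixing assumption is needed. The second-order term is optimal: with $W\ge2$ encoder calls per round and $H\le T$, the worst-case number of rounds is $T/2+\Theta(\sqrt{H/\ln W})$, up to an additive constant. The joint output head is essential, since a forward model and a backward model that do not read each other's state can require $T-4$ rounds.

## 1 Introduction

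The Belief State Transformer (BST) of Hu et al. (2025) encodes a prefix and a suffix separately. Two light heads read both encodings and predict the tokens at the two ends of the gap. Hu et al. use this design to obtain belief states, and at inference they extend only the prefix. However, extending the prefix never changes the encoding of the suffix, so the two encoders could run simultaneously. Can they share the work of writing a sequence, with no loss in accuracy?

The difficulty is that two tokens written in the same round cannot see each other. Section 2 gives a decoder that handles this with a random head start for one end and a verification rule that carries one number between rounds.

Section 3 proves that this decoder is exact and asymptotically twice as fast as sequential sampling. It rests on a property of the BST's table of $O(T^2)$ predictions. The dependence between the two heads' targets, summed over the *whole table*, is at most the entropy of one sequence. A decoder visits only a thin strip of the table, so it can avoid almost all of this dependence.

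Section 4 proves a matching lower bound and shows that the speedup disappears without the joint head. Together, for even $T$, $0\le H\le T$ and $W\ge2$ encoder calls per round, the optimal worst-case expected number of rounds $R^*$ satisfies

$$
\frac T2+\frac1{30}\sqrt{\frac{H}{\ln W}}-3\;\le\;R^*\;\le\;\frac T2+11\sqrt{\frac{H}{\ln W}}+1 .
$$

Earlier guarantees for exact parallel sampling of arbitrary distributions need a model that conditions on arbitrary sets of positions (Anari et al., 2024; 2025). To our knowledge, ours is the first such guarantee for causal encoders whose caches are only extended or truncated.

## 2 Two-Ended Decoding

### 2.1 Architecture and Cost

Let $X\sim P$ be a sequence of fixed length $T$ over a finite vocabulary $\Sigma$. Entropies are in nats. A prefix $u$, a suffix $v$, or a pair $(u,v)$ is *supported* if it agrees with a sequence of positive probability.

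We write $\mathsf T_n(\cdot\mid u,v)$ and $\mathsf T_p(\cdot\mid u,v)$ for the Next and Prev heads applied to the encodings $\mathsf F(u)$ and $\mathsf B(v)$, where $|u|+|v|<T$. As in Theorem 2 of Hu et al., the model is *ideal*. On a supported pair, the heads return the conditional laws of $X_{|u|+1}$ and $X_{T-|v|}$. On other pairs, which our decoders never read, we take them to be uniform.

**Definition 1 (Decoder).** A decoder of width $W$ is a randomized algorithm that knows $T$, $\Sigma$ and an upper bound $H$ on the entropy of $P$. In each *round* it submits at most $W$ prefixes or suffixes to the encoders. The empty strings are encoded at the start. Between rounds it may read both heads on any encoded prefix and encoded suffix. It has no other access to $P$.

This cost model counts sequential passes through the deep encoders. It also covers prompts and goals, by taking $P$ to be the conditional law of the text between them.

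### 2.2 Two-Ended Inference

The decoder draws a *head start* $d$ uniformly from $\{0,\dots,D-1\}$ and writes the first $d$ tokens sequentially, or all $T$ tokens if $d\ge T$. The remaining $N=T-d$ tokens $z_1,\dots,z_N$ are ordered alternately: left, right, left, and so on.

Let $p_t$ be the prediction for $z_t$ given all earlier tokens. Let $q_t$ be the same head's prediction with $z_{t-1}$ removed from the context, and put $q_1=p_1$. Since $z_{t-1}$ lies at the opposite end, both predictions concern the same position. The stale prediction $q_t$ is available before $z_{t-1}$ is encoded, so it can supply a draft.

> **Algorithm 1: Two-ended decoding**
>
> Start with $s_1=0$ and no draft. For $t=1,\dots,N$:
>
> 1. If step $t-1$ produced a draft $y$, accept it as $z_t$ with probability $\min\{1,\;p_t(y)/(s_tq_t(y))\}$.
> 2. If no draft was accepted, draw $z_t$ with probability proportional to $(p_t-s_tq_t)_+$.
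> 3. Set $\rho_t=\min\{1,\;s_tq_t(z_t)/p_t(z_t)\}$ and $s_{t+1}=\min\{3/4,\;1-\rho_t\}$.
> 4. If no draft was accepted and $t<N$, draw a draft from $q_{t+1}$ with probability $s_{t+1}/(1-\rho_t)$. Then spend one round encoding $z_t$ together with the draft, if there is one.

An accepted draft is already encoded and costs no round. Each round steps each encoder at most once, and each token needs at most two head evaluations.

## 3 Two-Ended Decoding Analysis

**Theorem 1.** *For every $T$ and every $P$ of entropy at most $H$, Algorithm 1 with $D=\max\{1,\lceil8\sqrt H\rceil\}$ outputs an exact sample from $P$ in at most*

$$T/2+4\sqrt H+1$$

*expected rounds. For every $W\ge2$, an exact decoder of width $W$ takes at most $T/2+11\sqrt{H/\ln W}+1$ expected rounds.*

For example, with $T=4096$ and one nat per token, the first bound is $2305$ rounds.

### 3.1 How does the head start help?

If $P$ is uniform on palindromes and $d=0$, every left token determines the right token drafted alongside it. A head start of one removes this problem, although a shifted palindrome defeats any fixed head start. The next lemma shows that no distribution can defeat many head starts at once.

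**Lemma 1.** *Averaged over the head start and the sequence,*

$$\mathbb E\sum_{t}\mathrm{KL}(p_t\|q_t)\le 2H/D .$$

*Proof.* For $i,j\ge0$ with $i+j\le T-2$, define

$$J(i,j)=I\big(X_{i+1};X_{T-j}\mid X_{1:i},\,X_{T-j+1:T}\big).$$

This is the decrease in the Next head's loss when the suffix grows from $j$ to $j+1$ tokens. By the chain rule,

$$\sum_{i,j}J(i,j)=\sum_i I(X_{i+1};X_{i+2:T}\mid X_{1:i})\le\sum_i \mathrm{Ent}(X_{i+1}\mid X_{1:i})\le H .$$

Fix $d$ and $t\ge2$, and let $(i,j)$ be the prefix and suffix lengths just before $z_{t-1}$ is written. Then $\mathbb E\,\mathrm{KL}(p_t\|q_t)=J(i,j)$ and $i-j\in\{d,d+1\}$. Different values of $t$ give different pairs $(i,j)$. Each pair is therefore used by at most two of the $D$ head starts. ∎

### 3.2 Why is standard verification not enough?

The usual speculative sampling rule (Leviathan et al., 2023; Chen et al., 2023) rejects a draft with probability $\mathrm{TV}(p_t,q_t)$. This can be of order $\sqrt{\mathrm{KL}(p_t\|q_t)}$. Combined with Lemma 1, it gives an overhead of only $O(D+\sqrt{TH/D})$, or $O((TH)^{1/3})$ after choosing $D$.

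Algorithm 1 does better because the written tokens do not reveal whether a draft is pending. The number $s_t$ is the conditional probability that one is. In runs with no draft, step 2 corrects for the runs that use the stale prediction. If $s_t=1/2$, a draft $y$ can be rejected only when $q_t(y)>2p_t(y)$. Small discrepancies between $p_t$ and $q_t$ then cause no rejections, but they do move $s_t$, and we must bound the cost of that movement.

Write $h_t^2=\sum_y(\sqrt{p_t(y)}-\sqrt{q_t(y)})^2$, and recall that $h_t^2\le\mathrm{KL}(p_t\|q_t)$.

**Lemma 2.** *In Algorithm 1, the law of $z_t$ given $z_{<t}$ is $p_t$. The expected number of rounds is at most*

$$N/2+1+8\sum_t\mathbb E\,h_t^2 .$$

*Proof.* The number $s_t$ is a function of $z_{<t}$. We show by induction that, given $z_{<t}$, draft $y$ is pending with probability $s_tq_t(y)$. This is true for $t=1$.

Assume it for $t$, and drop the subscript. Step 1 outputs $y$ with probability $\min\{p(y),sq(y)\}$. The remaining probability is $\sum_y(p(y)-sq(y))_+$, so step 2 outputs $y$ with probability $(p(y)-sq(y))_+$. These add to $p(y)$.

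By Bayes' rule, $\rho_t$ is the probability that $z_t$ was an accepted draft, given $z_{\le t}$. Step 4 thus produces draft $y$ with conditional probability $s_{t+1}q_{t+1}(y)$. This completes the induction.

Let $R$ count the steps with no accepted draft. It bounds the number of rounds, and $\mathbb ER=\sum_t\mathbb E(1-\rho_t)$. Put

$$\alpha_t=\mathbb E(s_t-\rho_t),\qquad \beta_t=\mathbb E(1-\rho_t-s_{t+1})=\mathbb E(\tfrac14-\rho_t)_+ .$$

Then $2\,\mathbb E(1-\rho_t)=(\mathbb Es_{t+1}+\beta_t)+(1-\mathbb Es_t+\alpha_t)$. Summing over $t$ gives

$$2\,\mathbb ER\le N+\tfrac34+\sum_t(\alpha_t+\beta_t).\tag{1}$$

*Bounding $\alpha_t$.* Condition on $z_{<t}$. For each token,

$$\frac{s}{1-s}(\sqrt q-\sqrt p)^2-(sq-p)=\frac{(s\sqrt q-\sqrt p)^2}{1-s}\ge0 .$$

Since $s\le3/4$, it follows that

$$0\le\mathbb E[s-\rho\mid z_{<t}]=\sum_y(sq(y)-p(y))_+\le3h^2 .\tag{2}$$

*Bounding $\beta_t$.* The function $g(x)=\min\{1,sx^2\}$ is $2\sqrt s$-Lipschitz on $[0,\infty)$. We have $s=g(1)$ and $\rho=g(\sqrt{q(z_t)/p(z_t)})$. Therefore

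$$\mathbb E[(\rho-s)^2\mid z_{<t}]\le4sh^2\le3h^2.$$

Expanding the square and using (2) with $|2s-1|\le1$ gives

$$\mathbb E[(\rho-\tfrac12)^2\mid z_{<t}]\le(s-\tfrac12)^2+6h^2 .$$

The cap in step 3 gives

$$(s_{t+1}-\tfrac12)^2\le(\rho_t-\tfrac12)^2-\tfrac12(\tfrac14-\rho_t)_+ .$$

Indeed, equality holds for $\rho_t\ge1/4$. For $\rho_t<1/4$, the two squares differ by $(\frac14-\rho_t)(\frac34-\rho_t)$.

Telescoping from $(s_1-\frac12)^2=\frac14$ yields $\sum_t\beta_t\le\frac12+12\sum_t\mathbb Eh_t^2$. Together with (1) and (2), this gives $2\,\mathbb ER\le N+\frac54+15\sum_t\mathbb Eh_t^2$. ∎

### 3.3 What do wider rounds add?

With spare width, the decoder can encode several drafts for the same position.

**Lemma 3.** *Let $k\ge1100$. For any distributions $p$ and $q$ on $\Sigma$, one can couple $Z\sim p$ with independent $Y_1,\dots,Y_k\sim q$ so that*

$$\Pr\big(Z\notin\{Y_1,\dots,Y_k\}\big)\le4\,\mathrm{KL}(p\|q)/\ln k .$$

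The proof is in Appendix A.1.

*Proof of Theorem 1.* For $W\ge1101$, keep the same token order but proceed as follows. A round encodes $z_t$ together with $k=W-1$ independent drafts from $q_{t+1}$. Then draw $z_{t+1}\sim p_{t+1}$ through the coupling of Lemma 3.

If $z_{t+1}$ is among the drafts, the next round starts with a fresh $z_{t+2}\sim p_{t+2}$. Otherwise it starts with $z_{t+1}$. The output is exact, and every round yields two tokens apart from these failures and possibly the last round.

Thus, in all cases, the alternating phase takes at most

$$N/2+1+\kappa\sum_t\mathbb E\,\mathrm{KL}(p_t\|q_t)$$

expected rounds. Here $\kappa=8$ for Algorithm 1 and $\kappa=2/\ln(W-1)$ for the wide decoder. Using Algorithm 1 when $W\le1100$, we always have $\kappa\le57/\ln W$.

Adding the head start and applying Lemma 1 bounds the total by

$$\frac T2+\frac{D-1}{4}+1+\frac{2\kappa H}{D}.$$

For $D=\max\{1,\lceil\sqrt{8\kappa H}\rceil\}$, this is at most $T/2+\sqrt{2\kappa H}+1$, which gives both claims. ∎

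## 4 Limits of Two-Ended Decoding

### 4.1 No Decoder Avoids the Square Root

A general decoder can backtrack, run trial sequences ahead of the real one, and choose its order adaptively. None of this improves Theorem 1 by more than a constant factor in the overhead.

**Theorem 2.** *Let $T$ be even, $W\ge2$ and $0\le H\le T$. Over a vocabulary of size $8W^4T(WT+1)$, consider any decoder of width $W$ whose output always lies in the support of $P$. For some $P$ of entropy at most $H$, its expected number of rounds is at least*

$$\frac T2+\frac1{30}\sqrt{\frac H{\ln W}}-3 .$$

The proof is in Appendix A.2. Random tags force each end to advance one token per round. A decoder with only $\delta$ spare rounds must then keep its two ends within $\delta$ tokens of each other. We place more than $4\delta$ hidden constraints on each of these $2\delta+1$ offsets, at an entropy cost of $O(\delta^2\ln W)$. The decoder has too few spare rounds to pause for all the constraints it meets.

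The vocabulary must grow with $W$, since a decoder much wider than the vocabulary can enumerate several tokens ahead.

Theorem 2 is consistent with $\mathsf F(u)$ being a belief state. The proof of that fact by Hu et al. recovers the future with one backward encoder step per token.

### 4.2 Separate Forward and Backward Models Do Not Guarantee a Speedup

Next, we remove the joint head and keep both directions.

**Theorem 3.** *Let $T\ge4$ be even. Suppose a decoder of width $W$ may read only $\mathsf T_n(\cdot\mid u,\emptyset)$ and $\mathsf T_p(\cdot\mid\emptyset,v)$, and always outputs a supported sequence. For some $P$ of entropy at most $3\ln(WT)$, over a vocabulary of size polynomial in $W$ and $T$, it needs at least $T-4$ expected rounds.*

The proof is in Appendix A.3. On the same distribution, Algorithm 1 takes $T/2+O(\sqrt{\ln(WT)})$ rounds.

## 5 Other related work

Two-sided decoding has been studied empirically by Zhou et al. (2019), Zhang et al. (2020) and Nguyen et al. (2023). We know of no exactness or worst-case speed guarantee for these methods. Teoh et al. (2025) obtain empirical speculative speedups from a belief-state model with learned latent dynamics, a different interface to which Theorem 2 does not apply.

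The closest theory is that of Anari, Gao and Rubinstein (2024). They sample exactly in $\tilde O(T^{2/3})$ rounds from an oracle that conditions on arbitrary positions. Anari et al. (2025) improve this to $\tilde O(\sqrt T)$ rounds with $O(T\log T)$ marginal queries. Their oracle is much stronger than a BST, and Theorem 2 shows that these bounds do not carry over.

Two of our ingredients come from this line of work. Our tags adapt the hidden string that Anari, Gao and Rubinstein use against forward-only models. Lemma 1 is a two-ended form of the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012), and the sum $\sum J(i,j)$ is Han's (1978) dual total correlation.

Steps 1 and 2 of Algorithm 1 are speculative sampling applied to a sub-probability draft. Yin et al. (2024) prove that the total variation rejection rate is optimal in a framework where every position has a draft. Sun et al. (2025) use scaled residuals in block verification, and their greedy variant carries state between rounds. With one draft token, their main rule coincides with the standard one. The transport view behind Lemma 3 is due to Sun et al. (2023), and subset formulas for its optimum appear in Khisti et al. (2025) and Z. Hu et al. (2025).

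## 6 Conclusion

The backward encoder of an ideal BST asymptotically halves the number of sequential encoder passes for every distribution of entropy $o(T^2)$. For $H\le T$, we have determined the worst-case overhead up to constants, in both entropy and width.

We have not run experiments. Lemma 2 holds for arbitrary trained heads, so Algorithm 1 always reproduces the model's own sequential sampler in the same order. The entropy bound in Lemma 1 does require ideal heads. How closely trained models approach it remains to be measured.

## A Proofs of Theoretical Results

### A.1 Proof of Lemma 3

Consider a network with a supply of $p(z)$ at each token $z$. Each $k$-tuple has a demand equal to its probability under $q^{\otimes k}$, and each token is joined to the tuples containing it. By max-flow min-cut, the maximum flow is $1-\max_{S\subseteq\Sigma}f(S)$, where

$$f(S)=p(S)-1+(1-q(S))^k .$$

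A maximum flow extends to a coupling, so it suffices to bound $f(S)$.

Put $a=p(S)$ and $b=q(S)$, and assume $f(S)>0$. Let $\phi(x,y)=x\ln(x/y)-x+y\ge0$. Data processing gives $\mathrm{KL}(p\|q)\ge\phi(a,b)+\phi(1-a,1-b)$.

If $b\le k^{-1/2}$, then

$$a>1-(1-b)^k\ge\tfrac12\min\{1,kb\}\ge\tfrac12\sqrt k\,b .$$

Since $\ln k\ge7$, we get $\phi(a,b)\ge a(\ln(\sqrt k/2)-1)\ge\frac14a\ln k$. Now use $f(S)\le a$.

If $b>k^{-1/2}$, put $c=1-b$. Then $1-a<c^k\le c\,e^{-(k-1)/\sqrt k}\le c/k$. As $\phi(\cdot,c)$ decreases on $[0,c]$,

$$\phi(1-a,c)\ge c\Big(1-\frac{1+\ln k}{k}\Big)\ge \frac c2 .$$

Thus $f(S)\le c^k\le c/k\le2\,\mathrm{KL}(p\|q)/k$, which suffices. ∎

### A.2 Proof of Theorem 2

We construct a random $P$ and bound the number of rounds on average.

**Construction.** Set

$$L=\frac T2,\quad \delta=\Big\lfloor\tfrac1{11}\sqrt{H/\ln W}\Big\rfloor,\quad \Delta=2\delta+1,\quad M=4\delta,\quad K=8W^4,\quad Q=T(WT+1).$$

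If $\delta\ge1$, define the *links* to be the pairs

$$(i,j)=(e\Delta+2d,\;e\Delta+d),\qquad1\le e\le M+1,\quad|d|\le\delta ,$$

and put $m=(M+2)\Delta$. Since $\Delta$ is odd, no two links share their first index or their second index. There are at most $15\delta^2$ links. All indices lie in $[1,m]$, and $m\le18\delta^2\le L/2$. If $\delta=0$, use no links and put $m=0$.

Consider data $a,b\in\mathbb Z_K^L$ whose unlinked coordinates are zero. For every link $(i,j)$ and every value of $(a_{<i},b_{<j})$, draw an independent uniform *key* in $\mathbb Z_K$. Call $(a,b)$ a *solution* if every link satisfies

$$a_i-b_j=\mathrm{key}(a_{<i},b_{<j}).\tag{3}$$

Solving these equations in order shows that each $a$ determines exactly one $b$, and conversely.

For every value of $a_{\le i}$, draw an independent uniform *tag* $\lambda(a_{\le i})\in[Q]$. Likewise draw tags $\lambda'(b_{\le j})$. Below, a tag means one of these indexed random variables.

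A solution defines a sequence with token $(a_i,\lambda(a_{\le i}))$ at position $i$ and token $(b_j,\lambda'(b_{\le j}))$ at position $T+1-j$, for $i,j\le L$. Let $P$ be uniform on these sequences. Its entropy is at most $15\delta^2\ln K\le105\,\delta^2\ln W\le H$.

We use two facts.

**(F1)** Fix $a_{\le I}$ and $b_{\le J}$, with unlinked coordinates zero. If (3) holds for all links with $i\le I$ and $j\le J$, the number of solutions extending them is $K^{\#\{\text{links with }i>I,\ j>J\}}$. Otherwise there are none.

To see this, choose the remaining $a_i$ in order. Those linked to some $j\le J$ are forced, and those linked to some $j>J$ are free. The remaining $b_j$ are then forced.

Consequently, for $|u|,|v|<L$, the heads at $(u,v)$ depend on $\mathrm{key}(a_{<i},b_{<j})$ only if $u$ and $v$ extend $a_{<i}$ and $b_{<j}$, and at least one extension is proper.

**(F2)** A tag at a position in $[m,T+1-m]$ belongs to only one supported sequence, since its index determines $a$ or $b$.

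**Step 1: Tags cannot be guessed.** When a supported prefix or suffix is encoded, *disclose* the tags of all its supported one-token extensions. Do this for the empty strings at the start.

Call a submitted string *legal* if it is supported and all its tags were disclosed before the current round. In a *modified game*, illegal submissions are treated as unsupported and disclose nothing.

Given the keys, the decoder's view in the modified game depends only on its coins and the disclosed tags. The other tags remain independent and uniform. A string's data and the keys determine which tags it must contain. Hence each submission is supported but illegal with probability at most $1/Q$, and the same holds for the output.

By a union bound, with probability at least $1-1/T$, this never happens in the first $T$ rounds or in an output made by then. In that case the two games coincide.

Let $t^*$ be the first round of the modified game after which all tags of some supported sequence have been disclosed. The number $R$ of rounds in the original game satisfies

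$$\mathbb ER\ge\mathbb E\min\{t^*,T\}-1 .\tag{4}$$

From now on we work in the modified game, and *encoded* means submitted while legal.

**Step 2: Each end advances one token at a time.** The *parent* of a nonempty prefix or suffix is obtained by removing its innermost token. We claim that, in every round $t\le\min\{t^*,T-m\}$, each legal nonempty string has a parent encoded in an earlier round.

Assume the claim before round $t$. The strings encoded so far are closed under parents and have length at most $t-1$.

Fix a supported sequence $x$. If a prefix disclosed the tag at position $i$ of $x$, that prefix must be $x_{1:i-1}$. For $i\le L$ this follows from the tag's index, and for $i>L$ it follows from (F2). The same reasoning applies to suffixes.

So the disclosed positions of $x$ are its first $\ell+1$ and its last $\ell'+1$, where $\ell$ and $\ell'$ are the lengths of its longest encoded prefix and suffix. Since $t-1<t^*$, an undisclosed position separates these two intervals. A legal prefix of $x$ therefore has length at most $\ell+1$, and a legal suffix has length at most $\ell'+1$. This proves the claim.

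The same description of the disclosed positions holds after round $t$. Thus, if $t^*\le T-m$, some supported $x$ has, after round $t^*$,

$$\ell,\ell'\le t^*,\qquad\ell+\ell'\ge T-2 .\tag{5}$$

In particular, $t^*\ge L-1$ always.

**Step 3: A fast decoder must guess many keys.** Let $\delta\ge1$, and suppose $t^*\le L-1+\delta/2$. This is at most $T-m$, so we may take $x$ from (5).

Call a round *busy* if both a prefix and a suffix of $x$ are first encoded in it. By Step 2, at most one new prefix and one new suffix of $x$ appear in each round. The number of rounds in $[1,t^*]$ that are not busy is at most

$$(t^*-\ell)+(t^*-\ell')\le\delta .$$

In a busy round $t$, both new lengths lie in $[t-\delta,t]$.

For $1\le e\le M$, let *window* $e$ consist of rounds $e\Delta,\dots,(e+1)\Delta$. All windows end before round $m\le t^*$. Each round belongs to at most two windows, so at least $M-2\delta=M/2$ windows are entirely busy.

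In an entirely busy window, the new lengths in round $e\Delta+r$ are $(i_0+r,j_0+r)$ for $0\le r\le\Delta$, where $i_0,j_0\in[e\Delta-\delta,e\Delta]$. Put $d=i_0-j_0$, so $|d|\le\delta$. Exactly one $r\in[1,\Delta]$ has $j_0+r\equiv d\pmod\Delta$. For this $r$, we have $j_0+r=e'\Delta+d$ with $e'\in\{e,e+1\}$. Hence $(i_0+r,j_0+r)$ is a link.

We now define two notions that do not refer to $x$.

- Round $e\Delta+r$, with $1\le r\le\Delta$, is *critical* if a legal prefix and a legal suffix submitted in round $e\Delta$ have lengths $(i_0,j_0)$ such that $(i_0+r,j_0+r)$ is a link.
- Round $t$ has a *hit* if a legal prefix and a legal suffix submitted in it meet three conditions: their lengths form a link, both parents were first encoded in round $t-1$, and they satisfy (3) for that link.

We have shown that $t^*\le L-1+\delta/2$ implies at least $M/2$ critical rounds with a hit.

**Step 4: Hits are rare.** Links with the same offset are $\Delta$ apart. Each window therefore defines at most $W^2$ critical rounds, and they are determined by round $e\Delta$.

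Fix all tags and the decoder's coins, and sample each key only when some available head value depends on it. Through round $m$, Step 2 shows that all legal strings are shorter than $L$. Legality and disclosure in these rounds thus do not depend on the keys.

A potential hit in round $t\le m$ concerns the key indexed by its two parents. These were first encoded in round $t-1$. By Step 2, neither has an encoded proper extension before round $t$. By (F1), this key is still unsampled when the decoder chooses its submissions.

Each pair therefore satisfies (3) with conditional probability $1/K$. The conditional probability of a hit in round $t$ is at most $W^2/K$.

The expected number of critical rounds with a hit is at most $MW^4/K=M/8$. Markov's inequality and Step 3 give

$$\Pr\big(t^*\le L-1+\delta/2\big)\le\tfrac14 .$$

Since $t^*\ge L-1$ always, (4) yields

$$\mathbb ER\ge L-2+\frac{3\delta}{8}\ge\frac T2+\frac1{30}\sqrt{\frac H{\ln W}}-3 .$$

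When $\delta=0$, this follows from Step 2 alone. Some choice of keys and tags attains the average. ∎

### A.3 Proof of Theorem 3

Use the construction of Appendix A.2 with the single link $(1,1)$, with $m=1$ and $K=W^2T^3$. The support consists of $K$ sequences with no shared tags, and one key specifies how first tokens are matched to last tokens. The entropy is $\ln K\le3\ln(WT)$. Steps 1 and 2 apply unchanged.

If $t^*\le T-3$, then (5) forces $\ell,\ell'\ge1$. So within $T-3$ rounds the decoder must encode the first and last tokens of the same sequence. Call this a *match*.

Before a match, and through round $T-3$, the encoded nonempty prefixes and suffixes belong to different sequences. Each newly encoded string discloses one fresh uniform tag, attached to data zero. The initial disclosures list the first tokens and the last tokens separately. Because the decoder cannot read the joint heads, its view up to the first match can be simulated without the key.

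The simulation submits at most $(WT)^2$ pairs of first and last tokens, and each matches with probability $1/K$. Hence $\Pr(t^*\le T-3)\le1/T$. By (4),

$$\mathbb ER\ge(T-2)(1-1/T)-1\ge T-4 .\qquad∎$$
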